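\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\bm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\cp}{Cap}
\DeclareMathOperator{\eff}{eff}
\DeclareMathOperator{\re}{Re}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}

\title[The price of rectangles]{The price of rectangles in multiple isotonic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The block estimators of a coordinate-wise nondecreasing function on $[0,1]^d$ arise from the max-min formula for least squares when upper and lower sets are replaced by rectangles. We determine how much information this replacement discards, as measured by the exponential rate of the error probability at a point. For Gaussian errors on a lattice we find this rate at every monotone function, with a finite-sample remainder. We then prove that the Bahadur efficiency of the block estimators is at least
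\[
\binom{2d-2}{d-1}^{-1},
\]
and that this constant is best possible in every dimension.

At the smooth points studied by Han and Zhang, nothing is lost if and only if the intrinsic dimension is at most two and the mixed derivatives of critical order vanish. At a point with positive partial derivatives, the efficiency is of exact order $\sqrt d\,(1-e^{-2})^d$. We also obtain the exact logarithmic tails of the multivariate Chernoff distributions, previously known to be sub-Gaussian, and the exact constant in the uniform error of the block estimators.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Overview}

The error of a univariate isotonic estimator is understood on two scales. On the scale $n^{-1/3}$ it converges weakly to a multiple of the Chernoff variable $\mathbb D_1$, the slope at zero of the greatest convex minorant of Brownian motion plus $y^2$. On larger scales it is governed by the tail of that variable, for which \cite{Gro89} gives
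\begin{align}\label{eq:chernoff}
-\log \Prob(\mathbb D_1>z)\sim \frac{z^3}{12}=\frac12\int_0^\infty (z-2y)_+^2\,dy,\qquad z\to\infty .
\end{align}
See \cite{DKL12} for the resulting theory of the uniform error and \cite{GXZ18} for moderate deviations. The right side of (\ref{eq:chernoff}) is the Kullback--Leibler cost of the cheapest monotone perturbation of $y\mapsto 2y$ that raises its value at zero by $z$. So (\ref{eq:chernoff}) can be read as an efficiency statement with an exact constant. This paper asks what becomes of that statement in several dimensions.

We observe
\begin{align*}
Y_i=f_0(X_i)+\xi_i,\qquad i=1,\dots,n,
\end{align*}
where $f_0$ belongs to the class $\mathcal F_d$ of coordinate-wise nondecreasing real functions on $[0,1]^d$. The least squares estimator (LSE) at a design point $x_0$ is a max-min of averages over intersections of upper and lower sets. Using only rectangles leads to the estimators of \cite{FLN20,DZ20},
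\begin{align}\label{eq:block}
\hat f_n^-(x_0)\equiv\max_{u\le x_0}\min_{v\ge x_0}\bar Y|_{[u,v]},\qquad
\hat f_n^+(x_0)\equiv\min_{v\ge x_0}\max_{u\le x_0}\bar Y|_{[u,v]},
\end{align}
where $\bar Y|_{[u,v]}$ is the mean of the responses with $u\le X_i\le v$. We call $\hat f_n$ a \emph{block estimator} if $\hat f_n^-\le \hat f_n\le \hat f_n^+$ at the design points.

Global risk bounds for block estimators are given in \cite{DZ20}. Han and Zhang \cite{HZ20} found the pointwise limit law of $\hat f_n^-$ at smooth points. They showed that this law has at least sub-Gaussian tails, and that the rate is locally minimax up to a constant factor. Confidence intervals were then developed in \cite{DHZ21}. These results leave the following question untouched:
\begin{quote}
\emph{How many more observations does one need because only rectangles are used?}
\end{quote}

We answer it in the sense of Bahadur \cite{Bah60}. The probability that a block estimator exceeds $f_0(x_0)+t$ decays like $e^{-nI(t)}$. The best decay available to a consistent estimator is $e^{-nI^*(t)}$, and the LSE achieves it. Thus $I^*(t)/I(t)$ is the ratio of the sample sizes needed for the same small error probability. Our main result, for Gaussian errors on a lattice, is
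\begin{align}\label{eq:main}
\sup_{f_0,\,t}\ \frac{I^*(t)}{I(t)}=\binom{2d-2}{d-1}.
\end{align}
For $d=1,2,3,4$ the price of rectangles is therefore $1,2,6,20$.

Behind (\ref{eq:main}) lies a formula for $I(t)$ that holds at every $f_0\in\mathcal F_d$. The same formula gives the tails of the limit laws of \cite{HZ20}. For example, at a point with positive partial derivatives in $d=2$, the analogue of (\ref{eq:chernoff}) is $z^4/96$, and rectangles cost nothing. For $d\ge3$ they always cost something at such a point, and the efficiency decays like $\sqrt d\,(1-e^{-2})^d$.

Several ingredients have precedents. The quadratic problem that defines $I(t)$ is the one governing the probability that a Gaussian process stays on one side of a large trend; see \cite{HMS21} and its references. That theory corresponds to freezing the corner $u$ in (\ref{eq:block}), whereas here $u$ is chosen from the data and may depend on $v$. The cone of mixtures of rectangles has been studied as a statistical model in \cite{PW12,FGS21}. In $d=1$, perturbations like the one in (\ref{eq:chernoff}) underlie the optimality results of \cite{Dum03,Cat11}. We are not aware of earlier work on the error exponents of (\ref{eq:block}) for $d\ge2$, or of an earlier form of the sharp inequality behind (\ref{eq:main}).

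Section \ref{sec:general} states the results for arbitrary monotone functions, and Section \ref{sec:smooth} those for smooth points. Section \ref{sec:outline} explains the ideas of the proofs, and Section \ref{sec:disc} discusses their scope. The proofs occupy Sections \ref{sec:pf1}--\ref{sec:aux}.

\subsection{Notation}

Inequalities and minima of vectors are taken coordinate-wise. We write $\one=(1,\dots,1)$, $\bm e_k$ for the unit vectors, $\one_R$ for the indicator of $R$, and $p(v)\equiv\prod_k v_k$. For a rectangle $R$ of volume $|R|$, let $\bar g|_R\equiv|R|^{-1}\int_Rg$. The symbols $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ refer to $L_2$ for functions and to $\ell_2$ for vectors. The standard normal tail function is $\bar\Phi$.

For a rectangle $Q=[0,b]$, let $\K=\K(Q)$ be the closed convex cone in $L_2(Q)$ generated by $\{\one_{[0,v]}:v\in Q\}$, and let $\Pi$ be the projection onto $\K$. The \emph{capacity} of $h\in L_2(Q)$ is $\cp(h)\equiv\norm{\Pi h}^2$. By Lemma \ref{lem:cap},
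\begin{align}\label{eq:dual}
\cp(h)=\sup_{0\ne\psi\in\K}\frac{\ip{\psi}{h}_+^2}{\norm{\psi}^2}
=\min\Big\{\norm g^2:\int_{[0,v]}g\ge\int_{[0,v]}h\ \text{ for all }v\in Q\Big\}.
\end{align}
If $h$ is defined on $\R_+^d$ and is nonpositive outside a bounded set, $\cp(h)$ is computed on any $Q$ containing that set. By the same lemma, the choice of $Q$ does not matter.

\section{Error exponents}\label{sec:general}

\subsection{Assumptions}

\begin{assumption}\label{as:design}
The design is a product of $d$ grids in $[0,1]$. The $k$-th grid has $n_k$ points at spacing $1/n_k$, and $n=\prod_kn_k$. The point $x_0$ is a design point, and the errors are i.i.d.\ $\mathcal N(0,\sigma^2)$.
\end{assumption}

No smoothness is assumed in this section. We consider overestimation; underestimation follows on replacing $f_0(x)$ by $-f_0(\one-x)$. For $t>0$ put
\[
h_t(y)\equiv f_0(x_0)+t-f_0(x_0+y),\qquad y\in[0,\one-x_0].
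\]

\subsection{The exponent of the block estimators}

Consider the vector with entries $\sigma^{-1}h_t(X_i-x_0)$, indexed by the design points $X_i\ge x_0$. Let $\rho_n^*(t)$ be the norm of its positive part. Let $\rho_n(t)$ be the norm of its projection onto the convex cone generated by the indicator vectors of the rectangles $[x_0,v]$, $v\ge x_0$.

\begin{theorem}\label{thm:finite}
Suppose Assumption \ref{as:design} holds, and let $L_n\equiv\prod_{k}(1+\log_2n_k)$. For every $f_0\in\mathcal F_d$, every $t>0$ and every block estimator,
\[
\Big|\sqrt{-2\log\Prob\big(\hat f_n(x_0)>f_0(x_0)+t\big)}-\rho_n(t)\Big|\le 3^{d+1}\sqrt{L_n}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf1}.
\end{proof}

The theorem determines the logarithm of the error probability to first order as soon as $\rho_n^2(t)\gg\log^dn$. For fixed $t$ it leads to the exponents
\[
I(t)\equiv\frac{\cp(h_t)}{2\sigma^2},\qquad I^*(t)\equiv\frac{\norm{(h_t)_+}^2}{2\sigma^2}.
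\]
Call a sequence of estimators \emph{consistent} if it tends to $f(x_0)$ in probability under every $f\in\mathcal F_d$ that is continuous at $x_0$.

\begin{proposition}\label{prop:bahadur}
Suppose Assumption \ref{as:design} holds with $x_0\in(0,1)^d$ fixed and $\min_kn_k\to\infty$. Let $f_0\in\mathcal F_d$ be continuous at $x_0$, let $t>0$, and for an estimator $T_n$ put $\mathcal E_n\equiv-n^{-1}\log\Prob(T_n>f_0(x_0)+t)$.
\begin{enumerate}
\item For every block estimator, $\mathcal E_n\to I(t)$.
\item For every consistent estimator, $\limsup_n\mathcal E_n\le I^*(t)$.
\item The LSE is consistent and has $\mathcal E_n\to I^*(t)$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Section \ref{sec:pfB}.
\end{proof}

Part (2) is Bahadur's bound. Part (3) parallels the optimality of maximum likelihood in convex exponential families \cite{KK86}. Together they show that $I(t)/I^*(t)$ is both the absolute efficiency of the block estimators and their efficiency relative to the LSE.

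\subsection{The least efficiency}

\begin{theorem}\label{thm:price}
For every $d\ge1$, $f_0\in\mathcal F_d$, $x_0\in(0,1)^d$ and $t>0$,
\[
\binom{2d-2}{d-1}^{-1}I^*(t)\le I(t)\le I^*(t).
\]
The same inequalities hold between $\rho_n^*(t)^2$ and $\rho_n(t)^2$ on every lattice. The constant cannot be improved: for the $C^\infty$ function equal to $\exp\{-1/p(x-x_0)\}$ when $x>x_0$ and to zero otherwise,
\[
\lim_{t\downarrow0}\frac{I(t)}{I^*(t)}=\binom{2d-2}{d-1}^{-1}.
\]
\end{theorem}
\begin{proof}
See Section \ref{sec:pf2}.
\end{proof}

\begin{remark}
It is not obvious that the loss is bounded at all. For the extremal function and $d\ge2$, the set $\{h_t>0\}$ is a hyperbolic cross. As $t\downarrow0$, the largest rectangle $[0,v]$ inside it contains a vanishing fraction of its volume. However, an overestimate requires the averages for all corners $v$ to be large at once. In this way the block estimators draw on the whole cross, although $\hat f_n^\pm(x_0)$ is always the average over one rectangle.
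\end{remark}

\section{Smooth points}\label{sec:smooth}

\subsection{Tails of the limit distributions}

The following holds under the smoothness assumption of \cite{HZ20} with intrinsic dimension $s\ge1$, by Lemma 1 of that paper.

\begin{assumption}\label{as:smooth}
We have $f_0\in\mathcal F_d$ and $x_0\in(0,1)^d$. There are $1\le s\le d$, odd positive integers $\alpha_1,\dots,\alpha_s$, and a polynomial $P(y_1,\dots,y_s)$ with $P(\bm e_k)>0$ for $k\le s$, such that
\[
t^{-1}\big\{f_0\big(x_0+(t^{1/\alpha_1}y_1,\dots,t^{1/\alpha_s}y_s,y_{s+1},\dots,y_d)\big)-f_0(x_0)\big\}\to P(y)
\]
as $t\downarrow0$, uniformly on bounded subsets of $D_0\equiv\R^s\times\prod_{k>s}[-x_{0,k},1-x_{0,k}]$. Every monomial $y^{\bm j}$ of $P$ satisfies $\sum_kj_k/\alpha_k=1$.
\end{assumption}

The polynomial $P$ is nondecreasing, being a limit of nondecreasing functions. It is also odd: multiplying $\sum_kj_k/\alpha_k=1$ by the odd number $\prod_k\alpha_k$ shows that $\sum_kj_k$ is odd. Its mixed terms correspond to the mixed derivatives of critical order in \cite{HZ20}.

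Put $a\equiv\sum_{k\le s}\alpha_k^{-1}$. Let $W$ be white noise on $\R^d$, write $\bar W|_R\equiv W(R)/|R|$, and define
\[
\mathbb C^-\equiv\sup_{u<0}\inf_{v>0}\big(\bar P|_{[u,v]}+\bar W|_{[u,v]}\big),\qquad
\mathbb C^+\equiv\inf_{v>0}\sup_{u<0}\big(\bar P|_{[u,v]}+\bar W|_{[u,v]}\big),
\]
with $u,v\in D_0$. By \cite[Theorem 1]{HZ20} and \cite[Theorem 0]{DHZ21}, these are the weak limits of $(n/\sigma^2)^{1/(2+a)}(\hat f_n^\mp(x_0)-f_0(x_0))$. This holds for i.i.d.\ centered errors of finite variance, under the uniform random design and on lattices in which all coordinates are effective. The choice $P=\sum_{k\le s}(\alpha_k+1)y_k^{\alpha_k}$ gives the multivariate Chernoff variables $\mathbb D_{\bm\alpha}^\mp$.

\begin{theorem}\label{thm:tail}
Under Assumption \ref{as:smooth}, for either sign,
\begin{align*}
\lim_{z\to\infty}z^{-(2+a)}\log\Prob(\mathbb C^\pm>z)&=-\tfrac12\cp(1-P)\prod_{k>s}(1-x_{0,k}),\\
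\lim_{z\to\infty}z^{-(2+a)}\log\Prob(\mathbb C^\pm<-z)&=-\tfrac12\cp(1-P)\prod_{k>s}x_{0,k},
\end{align*}
where the capacity is computed on $\R_+^s$.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf3}.
\end{proof}

\subsection{When rectangles cost nothing}

On $\R_+^s$, define
\[
\eff(P)\equiv\cp(1-P)\big/\norm{(1-P)_+}^2 .
\]
This ratio is invariant under dilations of the coordinates. For linear $P$ it therefore depends only on $s$, and we denote it by $\eff_s$.

\begin{theorem}\label{thm:eff}
Under Assumption \ref{as:smooth}, the following hold.
\begin{enumerate}
\item $I(t)/I^*(t)\to\eff(P)$ as $t\downarrow0$.
\item $\eff(P)=1$ if and only if $s\le2$ and $P$ has no mixed terms.
\item $0.96<\eff_3<1$, and there are absolute constants $c,C>0$ such that
\[
c\sqrt d\,(1-e^{-2})^d\le\eff_d\le C\sqrt d\,(1-e^{-2})^d\qquad\text{for all }d\ge1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
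See Section \ref{sec:pf4}.
\end{proof}

For instance, Examples 4 and 5 of \cite{HZ20} have $P=y_1^3+y_2^3$ and $P=y_1^3+y_1^2y_2+y_1y_2^2+y_2^3$. The block estimators have the same rate in both, but are efficient only in the first.

For $s=d$ and $\bm\alpha=\one$, we have $\int_{\R_+^d}(1-\sum_ky_k)_+^2\,dy=2/(d+2)!$, so Theorem \ref{thm:tail} gives
\begin{align}\label{eq:cd}
-\log\Prob(|\mathbb D_{\one}^\pm|>z)\sim c_dz^{d+2},\qquad c_d\equiv\frac{\eff_d}{2^d(d+2)!}.
\end{align}
In particular $c_1=1/12$, in agreement with (\ref{eq:chernoff}), and $c_2=1/96$.

\subsection{The uniform error}

The constant $\eff_d$ is already visible when the error probabilities are only polynomially small.

\begin{theorem}\label{thm:sup}
Let the design and errors be as in Assumption \ref{as:design}, with $n_1=\dots=n_d\to\infty$. Let $\Omega\subset(0,1)^d$ be a nondegenerate closed cube, and suppose that $f_0\in\mathcal F_d$ is $C^1$ with positive partial derivatives near $\Omega$. Put $K(x)\equiv\prod_k(\partial_kf_0(x)/2)^{1/(d+2)}$. Then every block estimator satisfies
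\[
\Big(\frac{n}{\sigma^2\log n}\Big)^{\frac1{d+2}}\max_{X_i\in\Omega}\frac{|\hat f_n(X_i)-f_0(X_i)|}{K(X_i)}
\longrightarrow z_d\equiv\Big(\frac{2^d\,d\,(d+1)!}{\eff_d}\Big)^{\frac1{d+2}}
\]
in probability.
\end{theorem}
\begin{proof}
See Section \ref{sec:pf5}.
\end{proof}

The value $z_1=4^{1/3}$ matches the first-order term in \cite[Theorem 2.2]{DKL12}. In the plane, $z_2=48^{1/4}$.

\section{Outline of the proofs}\label{sec:outline}

\subsection{Outline for Theorem \ref{thm:finite}}

One way for a block estimator to be too large is that all averages over rectangles $[x_0,v]$ are too large. The minimum in (\ref{eq:dual}) is the cheapest shift of the noise that causes this, and it yields a lower bound on the probability.

For the upper bound we must show that moving the lower corner does not help, even if a different corner is used for each $v$. We replace the minimum over $v$ by an average, with weights taken from the supremum in (\ref{eq:dual}). Moving lower corners down decreases the mean of this average. It also decreases every covariance between the rectangle averages. Gaussian concentration then gives the matching bound. A localized form of the argument proves Theorems \ref{thm:tail} and \ref{thm:sup}.

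\subsection{Outline for Theorem \ref{thm:price}}

We need a member of $\K$ that is well correlated with a given nonnegative nonincreasing function. Applying the adjoint Hardy operator in any $d-1$ coordinates produces a member of $\K$, and we average over the $d$ choices. The Mellin transform turns this operation into multiplication by a symmetric multi-affine polynomial in $d$ variables, each lying on a circle. The Grace--Walsh--Szeg\H{o} theorem reduces the required bound to the case of equal variables. There it becomes a classical binomial identity, whose coefficients add up to $\binom{2d-2}{d-1}$.

\section{Discussion and final remarks}\label{sec:disc}

The comparison with the LSE concerns small error probabilities. It is compatible with the better adaptation of block estimators in global risk \cite{HWCS19,DZ20}. The large entropy of the upper sets, which harms the LSE there, is $o(n)$ and does not affect the exponent at a fixed $t$.

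Theorem \ref{thm:tail} describes limit laws that arise for general errors and also for the uniform random design. Our other probabilistic results are proved only for Gaussian errors on a lattice. For $d\ge3$ we know $\eff_d$ as the value of the quadratic problem (\ref{eq:dual}), and have not found a closed form.

\section{Proof of Theorem \ref{thm:finite}}\label{sec:pf1}

\subsection{A white noise formulation}\label{sec:wn}

Let $D\subset\R^d$ be a possibly unbounded rectangle containing $0$, let $f$ be nondecreasing on $D$, and let $\varepsilon>0$. Given nonempty sets $\U\subset D\cap(-\infty,0]^d$ and $\V\subset D\cap(0,\infty)^d$, put
\begin{gather*}
Z(u,v)\equiv\bar f|_{[u,v]}+\varepsilon\bar W|_{[u,v]},\\
T^-\equiv\sup_{u\in\U}\inf_{v\in\V}Z(u,v)\ \le\ T^+\equiv\inf_{v\in\V}\sup_{u\in\U}Z(u,v).
\end{gather*}

The lattice model is a special case. Choose $\ell\in(0,\infty)^d$ and $\tau>0$. Attach to the design point $x_0+(i_k/n_k)_k$ the cell $\prod_k[i_k\ell_k,(i_k+1)\ell_k)$, and represent its error as $\sigma p(\ell)^{-1/2}W(\text{cell})$. Let $D$ be the closure of the union of the cells. Let $\U$ and $\V$ consist of the cell corners in the two orthants, and let $f=(f_0(X_i)-f_0(x_0))/\tau$ on the cell of $X_i$. Then
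\begin{align}\label{eq:embed}
\tau^{-1}\big(\hat f_n^\pm(x_0)-f_0(x_0)\big)=T^\pm\qquad\text{with}\quad\varepsilon=\sigma p(\ell)^{1/2}/\tau .
\end{align}

\subsection{A deviation inequality}

\begin{proposition}\label{prop:dev}
Let $v_1,\dots,v_J\in\V$, let $\pi_1,\dots,\pi_J\ge0$ have sum one, and put $\psi\equiv\sum_j\pi_j\one_{[0,v_j]}/p(v_j)$. For every $\theta\in\R$,
\[
\Prob(T^+>\theta)\le\exp\bigg\{-\frac1{2\norm\psi^2}\Big(\frac{\ip{\psi}{\theta-f}}{\varepsilon}-2^d\sum_j\pi_jp(v_j)^{-1/2}\Big)_+^2\bigg\}.
\]
\end{proposition}

\begin{proof}
For $u\le0$, the coordinate-wise increasing affine map from $[0,v]$ onto $[u,v]$ moves every point down. Hence $\bar f|_{[u,v]}\le\bar f|_{[0,v]}$, and
\[
T^+\le\sum_j\pi_j\sup_{u\in\U}Z(u,v_j)\le\ip\psi f+\varepsilon M,\qquad
M\equiv\sup_{u_1,\dots,u_J\le0}\sum_j\pi_j\bar W|_{[u_j,v_j]}.
\]
Lemma \ref{lem:max} gives $\E M\le2^d\sum_j\pi_jp(v_j)^{-1/2}$.

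For intervals $B\supset[0,r]$ and $B'\supset[0,r']$,
\[
\frac{|B\cap B'|}{|B||B'|}\le\frac1{|B|\vee|B'|}\le\frac1{r\vee r'}=\frac{r\wedge r'}{rr'} .
\]
Multiplying over the coordinates, we obtain
\[
\mathrm{Cov}\big(\bar W|_{[u_i,v_i]},\bar W|_{[u_j,v_j]}\big)\le\mathrm{Cov}\big(\bar W|_{[0,v_i]},\bar W|_{[0,v_j]}\big).
\]
So $M$ is the supremum of a centered Gaussian process with variances at most $\norm\psi^2$. Borell's inequality \cite[Chapter 2]{GN16} gives $\Prob(M>\E M+x)\le\exp(-x^2/(2\norm\psi^2))$ for $x\ge0$. Since $\int\psi=1$, the claim follows.
\end{proof}

\subsection{Completion of the proof}

Use (\ref{eq:embed}) with $\ell=\one$ and $\tau=\sigma$, so that $\varepsilon=1$. Put $\theta\equiv t/\sigma$ and $h\equiv\theta-f$ on $Q\equiv D\cap\R_+^d=[0,N]$, where $N_k\le n_k$. By Lemma \ref{lem:cap}(6), $\Pi h$ is a nonnegative combination of the $\one_{[0,v]}$, $v\in\V$, and $\norm{\Pi h}=\rho_n\equiv\rho_n(t)$. The function $\omega(y)\equiv\prod_k\lceil y_k\rceil^{-1/2}$ on $Q$ satisfies
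\begin{align}\label{eq:omega}
\norm\omega^2\le L_n,\qquad\bar\omega|_{[0,v]}\ge p(v)^{-1/2}\quad(v\in\V).
\end{align}

\noindent\textbf{(Step 1: upper bound on the probability).}
If $\rho_n>0$, apply Proposition \ref{prop:dev} with $\psi=\Pi h/\int\Pi h$. Then $\ip\psi h=\rho_n\norm\psi$, and by (\ref{eq:omega}),
\[
\sum_j\pi_jp(v_j)^{-1/2}\le\ip\psi\omega\le\norm\psi\sqrt{L_n}.
\]
Therefore $\sqrt{-2\log\Prob(T^+>\theta)}\ge\rho_n-2^d\sqrt{L_n}$. This is also true when $\rho_n=0$.

\smallskip
\noindent\textbf{(Step 2: lower bound on the probability).}
Let $\lambda\equiv(2\cdot8^d)^{1/2}$, and let $G$ be the event that $\bar W|_{[0,v]}>-\lambda p(v)^{-1/2}$ for all $v\in\V$. Split $\V$ into at most $L_n$ dyadic classes $\{v:2^{j_k}\le v_k<2^{j_k+1}\text{ for all }k\}$. Within a class, $p(v)$ is at most $2^d$ times its value at the lowest corner. By Lemma \ref{lem:max} and Markov's inequality, the conditions in one class hold simultaneously with probability at least $1-8^d/\lambda^2=1/2$. These events are increasing in the independent errors, so Harris' inequality gives
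\[
\Prob(G)\ge2^{-L_n}\ge\bar\Phi(\sqrt{2L_n}).
\]

Let $g\equiv\Pi h+\lambda\omega$ on $Q$ and $g\equiv0$ elsewhere. If $f$ is replaced by $f+g$, then (\ref{eq:dual}) and (\ref{eq:omega}) show that on $G$ we have $Z(0,v)>\theta$ for all $v\in\V$, and hence $T^->\theta$. Lemma \ref{lem:shift} now gives, under $f$,
\[
\Prob(T^->\theta)\ge\bar\Phi\big(\rho_n+(\lambda+\sqrt2)\sqrt{L_n}\big).
\]
Finally, $\bar\Phi(x)\ge e^{-(x+2)^2/2}$ for $x\ge0$, and $\lambda+\sqrt2+2\le3^{d+1}$. Every block estimator lies between $\hat f_n^-$ and $\hat f_n^+$, so the two steps prove the theorem. \qed

\section{Proof of Theorem \ref{thm:price}}\label{sec:pf2}

The upper bounds are Lemma \ref{lem:cap}(2). For $d=1$, every bounded nonnegative nonincreasing function is a mixture of indicators $\one_{[0,v]}$, so equality holds by Lemma \ref{lem:cap}(2),(3). From now on let $m\equiv d-1\ge1$.

\subsection{A polynomial inequality}

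Define
\[
E_j(w)\equiv\binom dj^{-1}\sum_{|S|=j}\prod_{k\in S}w_k,\qquad\beta_j\equiv\binom{2m-1-j}{m-1}\quad(1\le j\le m),
\]
where $S$ ranges over subsets of $\{1,\dots,d\}$. Note that
\begin{align}\label{eq:betasum}
2\sum_{j=1}^m\beta_j=2\binom{2m-1}m=\binom{2m}m .
\end{align}

We use the Grace--Walsh--Szeg\H{o} theorem \cite[Section 3.4]{RS02} in the following form. \emph{Let $F$ be a complex polynomial in $d$ variables that is symmetric and has degree at most one in each variable. If $w_1,\dots,w_d$ lie in a closed disc, then $F(w_1,\dots,w_d)=F(\zeta,\dots,\zeta)$ for some $\zeta$ in that disc.}

\begin{lemma}\label{lem:poly}
If $w_1,\dots,w_d$ are complex numbers with $|w_k-1|\le1$, then
\[
|E_m(w)|^2\le2\re\sum_{j=1}^m\beta_jE_j(w).
\]
\end{lemma}

\begin{proof}
For $x+y=1$ we have
\[
\sum_{i=0}^{m-1}\binom{m-1+i}{m-1}(x^my^i+y^mx^i)=1 .
\]
Indeed, for $x\in[0,1]$ the left side adds up the ways in which one face of a coin can be the first to appear $m$ times. Being polynomial in $x$, the identity extends to complex $x$.

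If $|\zeta-1|=1$ and $\zeta\ne0$, then $1/\zeta+1/\bar\zeta=1$. Take $x=1/\zeta$, $y=1/\bar\zeta$ and multiply by $|\zeta|^{2m}$. This gives
\begin{align}\label{eq:circle}
|\zeta|^{2m}=2\re\sum_{j=1}^m\beta_j\zeta^j\qquad\text{whenever }|\zeta-1|=1,
\end{align}
the case $\zeta=0$ being trivial.

Now fix $w$, put $c\equiv E_m(w)$, and let $F\equiv\sum_j\beta_jE_j-\bar cE_m$. By (\ref{eq:circle}), on the circle $|\zeta-1|=1$,
\[
2\re F(\zeta,\dots,\zeta)=|\zeta^m-c|^2-|c|^2\ge-|c|^2 .
\]
The left side is harmonic in $\zeta$, so the lower bound holds throughout the disc. The Grace--Walsh--Szeg\H{o} theorem yields $2\re F(w)\ge-|c|^2$. Since $\bar cE_m(w)=|c|^2$, this is the claim.
\end{proof}

\subsection{The lower bound on the efficiency}

Both lower bounds in Theorem \ref{thm:price} follow from the next result. For the lattice version, apply it to a step function and use Lemma \ref{lem:cap}(6).

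\begin{proposition}\label{prop:sharp}
If $h$ is bounded and nonincreasing on $Q=[0,b]\subset\R^d$, then $\cp(h)\ge\binom{2m}m^{-1}\norm{h_+}^2$.
\end{proposition}

\begin{proof}
Extend $\varphi\equiv h_+$ by zero to $\R_+^d$. It remains nonincreasing, and we may assume $\norm\varphi>0$. On $L_2(\R_+^d)$, the Hardy operator in the $k$-th coordinate and its adjoint are
\[
H_kg(y)\equiv\frac1{y_k}\int_0^{y_k}g(\dots,r,\dots)\,dr,\qquad
A_kg(y)\equiv\int_{y_k}^\infty g(\dots,r,\dots)\,\frac{dr}r .
\]
Operators in different coordinates commute. Write $H_S$ and $A_S$ for the products over $k\in S$, and put
\[
\psi\equiv\frac1d\sum_{|S|=m}A_S\varphi,\qquad
\lambda_j\equiv\binom dj^{-1}\sum_{|S|=j}\ip{A_S\varphi}\varphi\quad(0\le j\le m).
\]

\noindent\textbf{(Step 1: $\psi\in\K$).}
Take $S=\{1,\dots,m\}$; the other sets are treated in the same way. For $v'\in\R_+^m$ and $x>0$, let $r(v',x)$ be the length of the interval $\{r>0:\varphi(v',r)>x\}$. Then, almost everywhere,
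\[
A_S\varphi=\int_{\R_+^m}\int_0^\infty\one_{[0,(v',r(v',x))]}\,dx\,\frac{dv'}{p(v')} .
\]
Every nondegenerate rectangle in this integral lies in $Q$, so $\psi\in\K$ by Lemma \ref{lem:cap}(3). Moreover $A_S\varphi$ vanishes wherever $\varphi$ does, because $\varphi$ is nonincreasing. Hence $\ip\psi h=\ip\psi\varphi=\lambda_m$.

\smallskip
\noindent\textbf{(Step 2: monotonicity).}
If $g$ is nonincreasing, then so is $H_kg$, and $H_kg\ge g$. Thus $H_S\varphi\le H_{S'}\varphi$ for $S\subset S'$. Since $\ip{A_S\varphi}\varphi=\ip\varphi{H_S\varphi}$ and $\varphi\ge0$, averaging over chains of subsets gives
\begin{align}\label{eq:mono}
\norm\varphi^2=\lambda_0\le\lambda_1\le\dots\le\lambda_m .
\end{align}

\noindent\textbf{(Step 3: the norm of $\psi$).}
The Mellin transform
\[
\tilde g(\tau)\equiv(2\pi)^{-d/2}\int_{\R_+^d} g(y)\prod_ky_k^{-1/2+i\tau_k}\,dy
\]
is unitary from $L_2(\R_+^d)$ to $L_2(\R^d)$. By Fubini's theorem, it turns $A_k$ into multiplication by $w_k(\tau)\equiv(1/2+i\tau_k)^{-1}$. We have $|w_k-1|=1$, which expresses the classical fact that the identity minus $H_k$ is unitary \cite{BHS65}. By Lemma \ref{lem:poly}, (\ref{eq:mono}) and (\ref{eq:betasum}),
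\[
\norm\psi^2=\int|E_m(w(\tau))|^2|\tilde\varphi(\tau)|^2\,d\tau\le2\sum_{j=1}^m\beta_j\lambda_j\le\binom{2m}m\lambda_m .
\]
Consequently, by (\ref{eq:dual}) and (\ref{eq:mono}),
\[
\cp(h)\ge\frac{\lambda_m^2}{\norm\psi^2}\ge\binom{2m}m^{-1}\lambda_m\ge\binom{2m}m^{-1}\norm\varphi^2 .\qedhere
\]
\end{proof}

\subsection{Sharpness}

Let $\chi(r)\equiv e^{-1/r}$, so that $h_t=t-\chi\circ p$ on $Q=[0,\one-x_0]$. Put $V\equiv1/\log(1/t)$ and $\Lambda\equiv V\log^m(1/V)/m!$. Fix $\delta\in(0,1)$. As $t\downarrow0$,
\[
\chi((1-\delta)V)/t\to0,\qquad\chi((1+\delta)V)/t\to\infty .
\]
The image under $p$ of Lebesgue measure on $Q$ has density $\log^m(|Q|/r)/m!$ on $(0,|Q|)$. Integrating over $\{p\le(1-\delta)V\}$ gives
\begin{align}\label{eq:sharp1}
\norm{(h_t)_+}^2\ge(1-\delta-o(1))\,t^2\Lambda .
\end{align}

Let $V'\equiv(1+\delta)^2V$ and
\[
g(y)\equiv t\,\frac{m!}{(2m)!}\Big(\log\frac{V'}{p(y)}\Big)_+^m .
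\]
We check that $g$ is feasible in (\ref{eq:dual}) for small $t$. If $y$ is uniform on $[0,v]$, then $p(y)$ has the law of $p(v)e^{-\Gamma}$, where $\Gamma$ has the Gamma$(d,1)$ distribution and $\E\Gamma^m=(2m)!/m!$. For $p(v)\le V'$ this gives $\bar g|_{[0,v]}\ge t\ge\bar h_t|_{[0,v]}$. For $p(v)>V'$ and small $t$,
\[
\bar h_t|_{[0,v]}\le t-\Prob\big(\Gamma\le\log(1+\delta)\big)\chi((1+\delta)V)<0\le\bar g|_{[0,v]} .
\]
Therefore
\begin{align*}
\cp(h_t)\le\norm g^2&=t^2\Big(\frac{m!}{(2m)!}\Big)^2\int_0^{V'}\log^{2m}(V'/r)\,\frac{\log^m(|Q|/r)}{m!}\,dr\\
&=\big((1+\delta)^2+o(1)\big)\binom{2m}m^{-1}t^2\Lambda,
\end{align*}
where we used $\int_0^1\log^{2m}(1/r)\,dr=(2m)!$. Compare this with (\ref{eq:sharp1}) and let $\delta\downarrow0$. Together with Proposition \ref{prop:sharp}, this proves the stated limit. \qed

\section{Remaining proofs}

\subsection{Proof of Proposition \ref{prop:bahadur}}\label{sec:pfB}

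(1) Divide $[0,\one-x_0]$ into congruent cells, one for each design point $X_i\ge x_0$. Their volume is $(1+o(1))/n$. A monotone function on the cube is bounded and almost everywhere continuous, so the step functions with values $h_t(X_i-x_0)$ converge to $h_t$ in $L_2$. By Lemma \ref{lem:cap}(6) and the continuity of $\Pi$,
\[
\rho_n(t)^2/(2n)\to I(t),\qquad\rho_n^*(t)^2/(2n)\to I^*(t).
\]
Since $L_n=o(n)$, Theorem \ref{thm:finite} gives the claim.

(2) Put $\theta\equiv f_0(x_0)+t$. For $\delta>0$, let $f_1\equiv f_0\vee(\theta+\delta)$ on $\{x\ge x_0-\delta\one\}$ and $f_1\equiv f_0$ elsewhere. Then $f_1\in\mathcal F_d$ is continuous at $x_0$, and $f_1(x_0)>\theta$. By consistency, $\Prob_{f_1}(T_n>\theta)\ge1/2$ for large $n$. Lemma \ref{lem:shift} gives
\[
\limsup_n\mathcal E_n\le\frac1{2\sigma^2}\int_{[0,1]^d}(f_1-f_0)^2,
\]
and the right side tends to $I^*(t)$ as $\delta\downarrow0$.

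(3) Let $\tilde f$ be the vector of least squares fitted values, and suppose $\tilde f(x_0)>\theta$. The set $U\equiv\{\tilde f>\theta\}$ is an upper set of the lattice containing $x_0$. Put $\psi_U\equiv(\theta-f_0)_+\one_U$. For small $\delta>0$, the vector $\tilde f-\delta\psi_U$ is nondecreasing on $U$ and exceeds $\theta$ there, so it is nondecreasing on the whole lattice. The optimality of $\tilde f$ gives $\ip{Y-\tilde f}{\psi_U}\ge0$. Hence $\ip{Y-\theta}{\psi_U}\ge0$, that is, $\ip\xi{\psi_U}\ge\norm{\psi_U}^2$.

For every upper set $U\ni x_0$ we have $\norm{\psi_U}\ge\sigma\rho_n^*(t)$. An upper set is determined by one cut on each line in the first direction. A union bound gives
\[
\Prob(\tilde f(x_0)>\theta)\le(n_1+1)^{n/n_1}e^{-\rho_n^*(t)^2/2}=e^{-nI^*(t)+o(n)} .
\]
At a continuity point $I^*(t)>0$, so this bound and its reflection prove consistency. Part (2) supplies the matching bound. \qed

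\subsection{Small noise asymptotics}

Consider a sequence of models as in Section \ref{sec:wn}, indexed by $n$, with $\varepsilon_n\to0$.

\begin{proposition}\label{prop:small}
Let $\eta>0$, $b\in(0,\infty)^d$, $B\equiv[-\eta\one,b]$ and $Q\equiv[0,b]$, and let $f$ be continuous on $B$. Suppose that
\begin{enumerate}
\item $B\subset D_n$ for large $n$, and $f_n\to f$ uniformly on $B$;
\item for large $n$, $f_n(y)\ge1+\eta$ whenever $y\in D_n\setminus B$ and $y\ge-\eta\one$;
\item every point of $[-\eta\one,0]$ is a limit of points $u_n\in\U_n$, and every point of $Q$ is a limit of points $v_n\in\V_n$.
\end{enumerate}
Then $\varepsilon_n^2\log\Prob(T_n^\pm>1)\to-\frac12\cp(1-f)$, with the capacity computed on $Q$. Moreover, for each $\gamma>0$ there is $\delta\in(0,\eta/2)$, depending only on $\gamma,f,B$, such that
\begin{align}\label{eq:fixedu}
\liminf_n\varepsilon_n^2\log\Prob\Big(\inf_{v\in\V_n}Z_n(u_n,v)>1\Big)\ge-\tfrac12\cp(1-f)-\gamma
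\end{align}
whenever $u_n\in\U_n$ and $u_n\to-\delta\one$.
\end{proposition}

\begin{proof}
Fix a finite convex combination $\psi=\sum_j\pi_j\one_{[0,v_j]}/p(v_j)$ with $0<v_j\le b$. Approximate each $v_j$ by points of $\V_n$ and apply Proposition \ref{prop:dev}. This gives
\[
\limsup_n\varepsilon_n^2\log\Prob(T_n^+>1)\le-\frac{\ip\psi{1-f}_+^2}{2\norm\psi^2}.
\]
Positive multiples of such $\psi$ are dense in $\K$, so (\ref{eq:dual}) yields the upper bound.

The lower bound follows from (\ref{eq:fixedu}), which we now prove. For $\delta<\eta/2$, define
\[
g\equiv\begin{cases}\Pi(1+2\delta-f)&\text{on }Q,\\ (1+2\delta-f)_+&\text{on }[-2\delta\one,b]\setminus Q,\\ 0&\text{elsewhere.}\end{cases}
\]
For large $n$ we have $u_n\ge-2\delta\one$ and $|f_n-f|\le\delta$ on $B$. Let $v\in\V_n$. The function $f_n+g$ has average at least $1+\delta$ on $[u_n,v]\cap Q=[0,v\wedge b]$. On the rest of $[u_n,v]$ it is at least $1+\delta$ pointwise, by its definition and condition (2). So, when $f_n$ is replaced by $f_n+g$,
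\[
\inf_{v\in\V_n}Z_n(u_n,v)\ge1+\delta-\varepsilon_n\sup_{v\ge0}\big|\bar W|_{[u_n,v]}\big| .
\]
By Lemma \ref{lem:max}, this exceeds $1$ with probability tending to one. By Lemma \ref{lem:shift}, the probability in (\ref{eq:fixedu}) is eventually at least $\bar\Phi(\norm g/\varepsilon_n)$. Since $\norm g^2\to\cp(1-f)$ as $\delta\downarrow0$, the proof is complete.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}\label{sec:pf3}

Dilate the $k$-th coordinate by $z^{1/\alpha_k}$ for each $k\le s$. This multiplies $P$ by $z$ and volumes by $z^a$. Hence $\mathbb C^\pm/z$ has the law of $T^\pm$ with $D=D_0$, $f=P$ and $\varepsilon=z^{-1-a/2}$.

Take $b_k\equiv1-x_{0,k}$ for $k>s$, and choose $b_k$ with $P(b_k\bm e_k)=3$ for $k\le s$. Take $0<\eta\le\min_kx_{0,k}$ so small that $P(b_k\bm e_k-\eta\one)\ge2$ for $k\le s$. By the monotonicity of $P$, Proposition \ref{prop:small} applies along any sequence $z\to\infty$. Lemma \ref{lem:cap}(5) then gives the first limit.

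Since $P$ is odd, the reflection $y\mapsto-y$ shows that $-\mathbb C^\mp$ has the law of $\mathbb C^\pm$ with $x_0$ replaced by $\one-x_0$. This gives the second limit. \qed

\subsection{Proof of Theorem \ref{thm:eff}}\label{sec:pf4}

(1) The ratio $\cp(h)/\norm{h_+}^2$ is unchanged by coordinate dilations and by multiplication of $h$ by a positive number. After the dilation in Assumption \ref{as:smooth}, $h_t/t$ tends to $1-P$ uniformly on the rectangle $[0,b]$ of Section \ref{sec:pf3}. By monotonicity it is negative outside that rectangle for small $t$. Now use Lemma \ref{lem:cap}(4),(5) and the continuity of $\Pi$.

\smallskip
(2) By Lemma \ref{lem:cap}(2), we must decide when $\varphi\equiv(1-P)_+$ belongs to $\K$. It does for $s=1$. For $s=2$ and $P=P_1(y_1)+P_2(y_2)$ with $P_k(0)=0$, it does because
\[
\varphi(y)=\int_0^1\one\{P_1(y_1)\le x\}\,\one\{P_2(y_2)\le1-x\}\,dx .
\]

Conversely, suppose $\varphi\in\K$. For every $S\subset\{1,\dots,s\}$, all $\delta_k>0$ and all $y>0$,
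\begin{align}\label{eq:alt}
\sum_{S'\subset S}(-1)^{|S'|}\varphi\Big(y+\sum_{k\in S'}\delta_k\bm e_k\Big)\ge0 .
\end{align}
Indeed, this holds for the generators of $\K$ and passes to $L_2$ limits almost everywhere, and $\varphi$ is continuous.

If $s=2$, then (\ref{eq:alt}) gives $\partial_1\partial_2P\le0$ on $\{y>0:P(y)<1\}$. By homogeneity this holds on the whole open quadrant. For each $y_1>0$, the polynomial $y_2\mapsto\partial_1P(y_1,y_2)$ is then nonnegative and nonincreasing on $(0,\infty)$, hence constant. So $P$ has no mixed terms.

If $s\ge3$, the polynomials $\partial_1P,\partial_2P,\partial_3P$ are nonnegative and nonzero. They are therefore all positive at some $y^*>0$, and by homogeneity we may take $P(y^*)=1$. Put $S=\{1,2,3\}$, $\delta_k=\delta/\partial_kP(y^*)$ and $y=y^*-2\delta_1\bm e_1$. As $\delta\downarrow0$, the left side of (\ref{eq:alt}) equals
\[
\delta\sum_{S'\subset S}(-1)^{|S'|}(2-|S'|)_++o(\delta)=-\delta+o(\delta),
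\]
a contradiction. (For linear $P$, this is the familiar reason why the lower Fr\'echet bound is not a copula in dimensions three and higher; cf.\ \cite{MN09}.)

\smallskip
(3) For $d=3$, let $h=1-\sum_ky_k$ and $\psi=(r-\sum_ky_k)_+^2$ with $0<r<2$. Then $\psi\in\K$, since it is a multiple of the uniform mixture of $\one_{[0,v]}$ over $\{v\ge0:\sum_kv_k=r\}$. Direct integration gives
\[
\ip\psi h=r^5(2-r)/120,\qquad\norm\psi^2=r^7/210,\qquad\norm{h_+}^2=1/60 .
\]
Thus $\eff_3\ge\frac78r^3(2-r)^2$, which equals $0.96768$ at $r=6/5$. Part (2) gives $\eff_3<1$.

For general $d$, we compute $\eff_d$ with $h(y)\equiv1+d/2-2\sum_ky_k$. Then $\bar h|_{[0,v]}=1-\Delta(v)$, where $\Delta(v)\equiv\sum_k(v_k-1/2)$. By Stirling's formula, with absolute implied constants here and below,
\[
\norm{h_+}^2=\frac{(d+2)^{d+2}}{2\cdot4^d(d+2)!}\asymp d^{-1/2}(e/4)^d .
\]
It therefore suffices to prove $\cp(h)\asymp(eq)^d$, where $q\equiv(1-e^{-2})/4$.

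Let $\phi(r)\equiv(1-r)_+e^{-r}$ for $r\ge0$. Then $\norm\phi^2=q$ and $\int_0^r\phi\ge re^{-r}$, with equality for $r\le1$. The function $g(y)\equiv e^{d/2}\prod_k\phi(y_k)$ satisfies
\[
\bar g|_{[0,v]}\ge e^{-\Delta(v)}\ge1-\Delta(v).
\]
So (\ref{eq:dual}) gives $\cp(h)\le\norm g^2=(eq)^d$.

For the reverse bound, let $\mu(dr)\equiv(2-r)e^{-r}dr$ on $[0,1]$, so that $\phi=\int\one_{[0,r]}\,\mu(dr)$. Then $q^{-1}(r\wedge r')\mu(dr)\mu(dr')$ is a probability law on $[0,1]^2$ with bounded density. Its marginals have density $q^{-1}r(2-r)e^{-2r}$. They have mean $1/2$, because $\int_0^1r^2(2-r)e^{-2r}dr=q/2$. Let $(V_k,V_k')$, $k\le d$, be independent pairs with this law, and put
\[
\psi\equiv\int_{|\Delta(v)|\le1/2}\one_{[0,v]}\,\mu^{\otimes d}(dv)\in\K .
\]
For i.i.d.\ vectors with bounded density and finite second moments, the densities of the standardized sums converge uniformly to the normal density \cite[Theorem 19.1]{BR76}. Using this in dimensions one and two,
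\begin{align*}
\ip\psi h&=q^de^{d/2}\,\E\big[(1-\Delta(V))e^{\Delta(V)};\,|\Delta(V)|\le\tfrac12\big]\gtrsim q^de^{d/2}d^{-1/2},\\
\norm\psi^2&=q^d\,\Prob\big(|\Delta(V)|\le\tfrac12,\ |\Delta(V')|\le\tfrac12\big)\lesssim q^dd^{-1}.
\end{align*}
Hence $\cp(h)\ge\ip\psi h^2/\norm\psi^2\gtrsim(eq)^d$. \qed

\subsection{Proof of Theorem \ref{thm:sup}}\label{sec:pf5}

Put $r_n\equiv(\sigma^2\log n/n)^{1/(d+2)}$. With $c_d$ from (\ref{eq:cd}), we have $c_dz_d^{d+2}=d/(d+2)$. Let $\Omega'$ be a closed cube that contains $\Omega$ in its interior and still satisfies the hypotheses.

Fix $z>0$ and any sequence of design points $x_n\in\Omega'$. Apply (\ref{eq:embed}) at $x_n$, with
\[
\tau=zK(x_n)r_n,\qquad\ell_k=\partial_kf_0(x_n)/(2n_k\tau).
\]
Then $\ell_k\to0$, $\varepsilon_n^{-2}=z^{d+2}\log n$, and $f_n(y)\to2\sum_ky_k$ locally uniformly. By monotonicity, Proposition \ref{prop:small} applies with $b=2\cdot\one$ and $\eta=1/(2d)$. Since the sequence $x_n$ was arbitrary,
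\begin{align}\label{eq:md}
\Prob\big(\hat f_n^\pm(x)-f_0(x)>zK(x)r_n\big)=n^{-c_dz^{d+2}+o(1)}
\end{align}
uniformly over design points $x\in\Omega'$. By reflection, the same holds for negative errors.

\smallskip
\noindent\textbf{(Step 1: $z>z_d$).}
Take a sublattice of the design with mesh of order $r_n/\log n$. It has $n^{d/(d+2)+o(1)}$ points in $\Omega'$. By (\ref{eq:md}), with probability tending to one, $|\hat f_n^\pm-f_0|\le zKr_n$ at all of them. Each design point of $\Omega$ lies between two of these points at distance $o(r_n)$. The estimators $\hat f_n^\pm$ are nondecreasing on the lattice, $f_0$ is Lipschitz on $\Omega'$, and $K$ is continuous. So the bound extends to all design points of $\Omega$, with $z+o(1)$ in place of $z$.

\smallskip
\noindent\textbf{(Step 2: $z<z_d$).}
Choose $\gamma>0$ with $\kappa\equiv(c_d+\gamma)z^{d+2}<d/(d+2)$, and put $\theta_x\equiv f_0(x)+zK(x)r_n$. By (\ref{eq:fixedu}), for every design point $x\in\Omega$ there is a design point $u_x$, with all coordinates of $x-u_x$ positive and of exact order $r_n$, such that
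\[
G_x\equiv\big\{\bar Y|_{[u_x,v]}>\theta_x\text{ for all design points }v\ge x\big\}
\]
has probability at least $n^{-\kappa-o(1)}$, uniformly in $x$. Let $G_x'\supset G_x$ be the same event with the extra restriction $v\le x+Rr_n\one$.

We claim that $\Prob(G_x'\setminus G_x)\le n^{-2}$ for a large constant $R$ and all large $n$. Suppose $v\ge x$ and $v_k>x_k+Rr_n$ for some $k$. The mean of $f_0$ over the design points in $[u_x,v]$ is at least its mean over those in $[u_x,x+Rr_n\bm e_k]$. The latter is at least $\theta_x+(cR-C)r_n$, with $c,C>0$ independent of $R$ and $x$. On the other hand, the noise averages $\bar\xi|_{[u_x,v]}$, $v\ge x$, have variances $O(r_n^2/\log n)$. By Lemma \ref{lem:max}, the supremum of their absolute values has mean $o(r_n)$. Borell's inequality proves the claim.

Now select a number of order $r_n^{-d}$ of design points $x\in\Omega$ whose rectangles $[u_x,x+Rr_n\one]$ are disjoint. The corresponding events $G_x'$ are independent, and the sum of their probabilities tends to infinity. With probability tending to one, some $G_x'$ occurs, and by the claim so does $G_x$. On $G_x$ we have $\hat f_n(x)\ge\hat f_n^-(x)>\theta_x$. \qed

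\section{Auxiliary lemmas}\label{sec:aux}

\begin{lemma}\label{lem:cap}
Let $Q=[0,b]$ and $h\in L_2(Q)$.
\begin{enumerate}
\item The identities (\ref{eq:dual}) hold, and $\Pi h$ is the unique minimizer.
\item $\cp(h)\le\norm{h_+}^2$, with equality if and only if $h_+\in\K$.
\item If $\mu$ is a nonnegative measure on $Q$ and $\psi=\int\one_{[0,v]}\,\mu(dv)$ belongs to $L_2$, then $\psi\in\K$.
\item If $h\le0$ outside $Q'=[0,b']\subset Q$, then $h$ has the same capacity on $Q'$ and on $Q$.
\item If $h$ depends only on $y_1,\dots,y_s$, its capacity is $\prod_{k>s}b_k$ times its capacity as a function of $s$ variables.
\item If $b$ has integer coordinates and $h$ is constant on unit cells, then $\Pi h$ is the projection of $h$ onto the cone generated by the $\one_{[0,v]}$ with integer $v\in Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The projection onto a closed convex cone satisfies $\ip{h-\Pi h}\psi\le0$ for all $\psi\in\K$, with equality at $\psi=\Pi h$. So $\Pi h$ is feasible. For any feasible $g$ and any $\psi\in\K$, we have $\ip\psi h\le\ip\psi g\le\norm\psi\norm g$, with equality for $\psi=g=\Pi h$. Uniqueness follows from strict convexity.

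(2) The function $h_+$ is feasible. If it is optimal, then $h_+=\Pi h\in\K$. If $h_+\in\K$, take $\psi=h_+$ in (\ref{eq:dual}).

(3) By Fubini's theorem, $\ip\psi g\le0$ for every $g$ in the polar cone of $\K$. The bipolar theorem gives $\psi\in\K$.

(4) We have $\K(Q')\subset\K(Q)$. For $\psi\in\K(Q)$, the function $\psi\one_{Q'}$ belongs to $\K(Q')$. Its norm is no larger, and its inner product with $h$ is no smaller.

(5) Extend the optimal $\psi$ and $g$ for $s$ variables as constants in the remaining variables, and use both forms of (\ref{eq:dual}).

(6) Averaging over unit cells maps each $\one_{[0,v]}$ to a convex combination of indicators with integer corners. It therefore maps $\K$ into the stated subcone, which is closed. Averaging also fixes $h$ and is a contraction. By uniqueness of the nearest point, it fixes $\Pi h$.
\end{proof}

\begin{lemma}\label{lem:max}
For $u_0<v_0$ in $\R^d$,
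\[
\E\sup_{u\le u_0}\big(\bar W|_{[u,v_0]}\big)^2=\E\sup_{v\ge v_0}\big(\bar W|_{[u_0,v]}\big)^2\le\frac{4^d}{p(v_0-u_0)} .
\]
\end{lemma}

\begin{proof}
Both expectations equal $\E\sup_{y\ge v_0-u_0}(\mathbb B(y)/p(y))^2$ for a Brownian sheet $\mathbb B$. Comparing covariances shows that the process $\mathbb B(y)/p(y)$ has the law of $\mathbb B(1/y_1,\dots,1/y_d)$. Now apply Cairoli's inequality $\E\sup_{0\le y\le b}\mathbb B(y)^2\le4^dp(b)$; see \cite{Kho02}.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\Prob_f$ be the law of the observation $f\,dy+\varepsilon\,dW$, and let $g\in L_2$. If an event $G$ has $\Prob_{f+g}(G)\ge\bar\Phi(x)$, then $\Prob_f(G)\ge\bar\Phi(x+\norm g/\varepsilon)$. The same holds for a normal vector with mean $f$ and covariance $\varepsilon^2$ times the identity.
\end{lemma}

\begin{proof}
We may assume $g\ne0$. The likelihood ratio is increasing in a statistic that is $\mathcal N(0,1)$ under $\Prob_f$ and $\mathcal N(\norm g/\varepsilon,1)$ under $\Prob_{f+g}$. The claim is then the Neyman--Pearson lemma.
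\end{proof}

\end{document}
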